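# Exact Robust Paths: Coalescence and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust path of an uncertain linear objective is the curve of robust solutions obtained by varying the radius of the uncertainty set. Hao and Zhang (2025) proposed tracing it with one run of the proximal point method on the nominal problem, and found two situations in which this is exact. We determine when it is exact for every nominal cost. For an arbitrary closed convex feasible region, this happens if and only if robust paths *coalesce*: two paths that meet after their common start never separate. Neither small steps nor a different distance-generating function can remove this obstruction. For polyhedra, the criterion becomes a test on faces of dimension at least two. For smooth regions, it says that the worst-case costs along each path lie in a plane. Our main result classifies the real-analytic case. Even when the uncertainty set is not an ellipsoid, exactness forces these planes to be, in suitable linear coordinates, the normal planes of an isoparametric hypersurface of a round sphere. There are therefore five types, of degrees 1, 2, 3, 4 and 6, and all of them occur.

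## 1. Introduction

Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, closed and convex. For a nominal cost $a_0$, a shape $\mathcal V$ and a radius $r\ge0$, consider the robust problem and its nominal version:
$$
(\mathrm{RC})\quad \min_{x\in\mathcal X}\ \max_{\xi\in r\mathcal V}\ \langle a_0+\xi,x\rangle ,
\qquad\qquad
(\mathrm P)\quad \min_{x\in\mathcal X}\ \langle a_0,x\rangle .
$$
As $r$ decreases from $\infty$ to $0$, the solution of (RC) travels along the *robust path*, starting from the most robust point $x_{\rm R}$. Calibrating $r$ means choosing a point on this curve.

Hao and Zhang (2025) run the Bregman proximal point method on (P) from $x_{\rm R}$, with a distance built from $\mathcal V$. They bound the gap between the resulting *proximal path* and the robust path. The gap vanishes if $\mathcal X$ is a multiple of the polar set $\mathcal V^\circ$. It also vanishes if $\mathcal X$ is a polyhedron, the iterates never leave a face they have entered, and $x_{\rm R}$ is the most robust point of the affine hull of $\mathcal X$.

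**Definition 1 (Exact Pair).** The pair $(\mathcal X,\mathcal V)$ is *exact* if, for every nominal cost and every step-size sequence, the proximal path lies on the robust path.

The two known cases look unrelated, which raises two questions. 1. What makes a pair exact, and could a better choice of distance or step size make more pairs exact? 2. Which pairs are exact?

**Contribution.**

1. For every closed convex $\mathcal X$, exactness is equivalent to coalescence of the robust paths, a property that does not mention the algorithm. If it fails, so does every distance-generating function (Theorem 1).
2. We make the criterion explicit for polyhedra (Theorem 2) and for smooth regions (Theorem 3). In particular, we identify the covariance matrices for which the method recovers every long-only Markowitz frontier.
3. We classify real-analytic exact pairs (Theorem 4). Each is governed by an isoparametric hypersurface, that is, a hypersurface of a round sphere with constant principal curvatures. The problem has no preferred inner product, and the main work is to construct one.

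### 1.1 Related Works

The closest result on polyhedra is due to González-Sanz et al. (2024). For Euclidean regularization over a polytope, they show that no path ever leaves a face if and only if $x_{\rm R}$ is relatively interior and every face contains the minimum-norm point of its affine hull. Our analysis of how a path enters a face follows theirs. Exactness turns out to be weaker than their property, since edges are exempt, and Theorem 2 allows non-Euclidean shapes.

For Euclidean $\mathcal V$, the two paths are dual to Bregman iteration and to variational regularization with a one-homogeneous penalty. Burger et al. (2016) and Bungert et al. (2021) give sufficient conditions for the continuous-time versions of these methods to agree. The positive cone condition of Efron et al. (2004) plays a similar role for the lasso. Suggala et al. (2018) and Paik et al. (2026) give approximate comparisons between iterates and regularized solutions.

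Isoparametric hypersurfaces were studied by Cartan and Münzner; see Cecil and Ryan (2015). Xu (2020) studies the norms they induce. In the Euclidean case, the last step of our classification is a variant of known results on transnormal functions (Wang 1987, Miyaoka 2013; see also Garnica et al. 2012). These works start from a given metric. To construct the metric, we adapt two tools of the Euclidean theory: reflections in curvature leaves (Terng 1985) and accessibility along the remaining leaves (Heintze and Liu 1999).

### 1.2 Structure of Paper

Section 2 fixes notation. Section 3 proves the coalescence criterion, Section 4 treats polyhedral and smooth regions, and Section 5 proves the classification. Two short proofs are deferred to the appendices.

## 2. Preliminary

### 2.1 Notations and Assumptions

We write $N(x)$ for the normal cone of $\mathcal X$ at $x$, and $|\cdot|$ for the Euclidean norm. The *risk* of $x$ is $F(x)=\max_{\xi\in\mathcal V}\langle \xi,x\rangle$. We put $c=-a_0$ and call $\langle c,x\rangle$ the *value* of $x$.

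**Assumption 1.** The convex set $\mathcal V$ is compact, smooth and strictly convex, and $0\in\operatorname{int}\mathcal V$.

**Assumption 2.** $\varphi=g\circ F$, where $g$ is differentiable, strictly convex and superlinear on $[0,\infty)$, and $g(0)=g'(0)=0$.

These are the assumptions of Hao and Zhang, with superlinear growth made explicit so that all subproblems have solutions. A *distance-generating function* (d.g.f.) is a differentiable, strictly convex, superlinear function $\psi:\mathbb R^n\to\mathbb R$. Its Bregman divergence is $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. The function $\varphi$ is a d.g.f. (Hao and Zhang 2025, Claim 1).

### 2.2 The Two Paths

The map $P(z)=\arg\max_{x\in\mathcal X}\{\langle z,x\rangle-\varphi(x)\}$ is continuous. For $x\in\mathcal X$,
$$
P(z)=x\iff z-\nabla\varphi(x)\in N(x).\tag{1}
$$
The most robust point is $x_{\rm R}=P(0)$. The *robust path* $\Gamma_c$ is the closure of $\{P(tc):t\ge0\}$. A nonzero point $x=P(tc)$ with $t>0$ solves (RC) for $r=g'(F(x))/t$. The *proximal path* with steps $s_k>0$ is given by $x_0=x_{\rm R}$ and
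$$
x_{k+1}=\arg\min_{x\in\mathcal X}\{\langle a_0,x\rangle+s_k^{-1}D_\varphi(x,x_k)\}=P(\nabla\varphi(x_k)+s_kc).
$$

**Lemma 1.** *The following hold for any d.g.f. $\varphi$.*

*(i) Along $s\mapsto P(z+sc)$, the value is nondecreasing and tends to its supremum over $\mathcal X$. Points of this curve with equal values coincide.*

*(ii) $\Gamma_c$ is an arc starting at $x_{\rm R}$, possibly a single point, along which the value and $\varphi$ increase strictly. For each attainable value $v\ge\langle c,x_{\rm R}\rangle$ it contains exactly one point, the minimizer of $\varphi$ among feasible points of value at least $v$.*

*(iii) A point $x\in\Gamma_c$ is its last point if and only if $c\in N(x)$. All other points have the form $P(tc)$. If there is no last point, $\varphi$ is unbounded on $\Gamma_c$.*

The proof is in Appendix A. By (ii), $\Gamma_c$ does not depend on $g$. We call a point of $\Gamma_c$ *inner* if it is neither first nor last.

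### 2.3 Isoparametric Hypersurfaces

Let $n\ge3$. A compact connected hypersurface $M$ of the unit sphere in $\mathbb R^n$ is *isoparametric* if its principal curvatures are constant. Its *degree* $\ell$ is the number of distinct principal curvatures. Its *normal planes* are the two-dimensional subspaces $(T_mM)^\perp$ for $m\in M$. Let $\nu$ be a unit normal field of $M$ in the sphere.

**Lemma 2 (Münzner 1980, 1981; Cecil and Ryan 2015, Chapter 3).** *The degree is 1, 2, 3, 4 or 6. There is a homogeneous polynomial $\Phi$ of degree $\ell$, the Cartan–Münzner polynomial, with the following properties.*

*(i) Its level sets on the sphere are the sets $\{m\cos t+\nu(m)\sin t:m\in M\}$.*

*(ii) On the sphere, $\Phi=\cos(\ell\theta)$, where $\theta\in[0,\pi/\ell]$ is the spherical distance to $\{\Phi=1\}$. Along the unit circle of a normal plane, $\theta$ moves back and forth across $[0,\pi/\ell]$ at unit speed.*

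*(iii) Every vector lies in a normal plane. The vectors whose direction satisfies $0<\theta<\pi/\ell$ are dense, and each lies in only one.*

In degree 1, the normal planes are the planes through a fixed line. In degree 2, they are the planes meeting both factors of an orthogonal splitting of $\mathbb R^n$ into subspaces of dimension at least two. Degree 3 requires $n\in\{5,8,14,26\}$, degree 4 requires even $n$, and degree 6 requires $n\in\{8,14\}$.

## 3. Exactness Is Coalescence

### 3.1 The Criterion

**Definition 2 (Coalescence).** The robust paths *coalesce* if any two of them that share a point $x\ne x_{\rm R}$ coincide from $x$ onward, until one of them ends.

**Theorem 1.** *For every nonempty closed convex $\mathcal X$, the following are equivalent.*

*(a) The pair $(\mathcal X,\mathcal V)$ is exact.*

*(b) For some $\bar s>0$ and every $c$, all proximal paths with steps at most $\bar s$ lie on $\Gamma_c$.*

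*(c) For some d.g.f. $\psi$ and every $c$, all proximal paths generated by $\psi$ from $x_{\rm R}$ lie on $\Gamma_c$.*

*(d) The robust paths coalesce.*

*Remark.* In (c), $\psi$ may depend on $\mathcal X$ and $\mathcal V$ in any way. Thus the distance chosen by Hao and Zhang is exact whenever any distance is, and the choice of $g$ is irrelevant. Condition (d) says that a robust solution determines how the path continues. The nominal cost only decides where it stops.

**Corollary 1.** *If $(\mathcal X,\mathcal V)$ is exact and $\dim\mathcal X\ge2$, then $x_{\rm R}$ minimizes $F$ over $\operatorname{Aff}(\mathcal X)$.*

### 3.2 Proof of Theorem 1

**Claim 1.** *If any two robust paths with a common inner point agree on some arc after that point, then the robust paths coalesce.*

*Proof.* Parametrize two paths through $x\neq x_{\rm R}$ by $\varphi$. The maximal interval starting at $\varphi(x)$ on which they agree is closed. By hypothesis, it cannot end at a point that is inner on both. ∎

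**Claim 2.** *Under (b), $P(\nabla\varphi(x)+sc)\in\Gamma_c$ for all $x\in\Gamma_c$ and $s\in[0,\bar s]$.*

*Proof.* A last point is fixed by every step, by (1). It suffices to show that any other $x\in\Gamma_c$ is an iterate. With the constant step $\bar s$, (1) gives
$$\bar s\langle c,u-x_{k+1}\rangle\le D_\varphi(u,x_k)-D_\varphi(u,x_{k+1})\qquad(u\in\mathcal X).$$
Summing shows that the values of the iterates approach the supremum. Shorten the first step that exceeds the value of $x$, so that it attains this value. The resulting iterate lies on $\Gamma_c$, so it equals $x$. ∎

At an inner point $x$ of $\Gamma_c$, we rescale $c$ so that $x=P(c)$, and write
$$
c=p+\nu,\qquad p=\nabla\varphi(x),\quad \nu\in N(x),\qquad c_\mu=p+\mu\nu\quad(0\le\mu\le1).
$$
Then $P(c_\mu)=x$. Also $c_\mu\notin N(x)$, since otherwise $c\in N(x)$. Both main implications rest on the identity
$$
p+sc_\mu=(1+s)\,c_{\mu s/(1+s)}.\tag{2}
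$$

**(a) ⇒ (b).** This is immediate.

**(b) ⇒ (d).** Let $x$ be inner on $\Gamma_c$. Since $c_\mu\notin N(x)$, no proximal step for $c_\mu$ fixes $x$. By Lemma 1(i) and compactness, there is $\delta>0$ such that
$$\langle c_\mu,P(p+\bar sc_\mu)-x\rangle\ge\delta\qquad\text{for all }\mu\in[0,1].$$
Take $y\in\Gamma_c$ after $x$, so close that $\langle c_\mu,y-x\rangle<\delta$ for all $\mu$. In particular, no $c_\mu$ lies in $N(y)$.

The set $I=\{\mu:y\in\Gamma_{c_\mu}\}$ contains $1$, and it is closed. Indeed, suppose $y=P(t_ic_{\mu_i})$ and $\mu_i\to\mu$. If $(t_i)$ were unbounded, (1) would give $c_\mu\in N(y)$. So a subsequence converges, and $\mu\in I$.

Let $\mu=\min I$. Since $\varphi(y)>\varphi(x)$, the point $y$ comes after $x$ on $\Gamma_{c_\mu}$, so $0<\langle c_\mu,y-x\rangle<\delta$. For some $s\in(0,\bar s)$, the point $P(p+sc_\mu)$ has the same $c_\mu$-value as $y$. By Claim 2, it equals $y$. Now (2) gives $\mu s/(1+s)\in I$, which forces $\mu=0$.

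Thus, just after $x$, the path $\Gamma_c$ follows $\Gamma_{\nabla\varphi(x)}$, which does not depend on $c$. Claim 1 gives (d).

**(d) ⇒ (a).** We show that $y(s)=P(\nabla\varphi(x)+sc)$ lies on $\Gamma_c$ for all $x\in\Gamma_c$ and $s\ge0$.

Let $x$ be inner. By (2), $y(s)$ lies on the path of $c_{s/(1+s)}$, at or after $x$. By coalescence, $y(s)\in\Gamma_c$ unless $\Gamma_c$ has a last point $e$ with $\varphi(e)<\varphi(y(s))$. In that case, choose $s'<s$ with $\varphi(y(s'))=\varphi(e)$. Coalescence gives $y(s')=e$. Since $c\in N(e)$, (1) gives $y(s)=e$, a contradiction.

A last point is fixed. If $x_{\rm R}$ is not last, it is a limit of inner points, and $\Gamma_c$ is closed.

**(a) ⇒ (c) ⇒ (d).** For the first implication, take $\psi=\varphi$. For the second, put $\tilde\varphi=D_\psi(\cdot,x_{\rm R})$. This d.g.f. is minimized at $x_{\rm R}$ and generates the same proximal paths as $\psi$. Its path $\tilde\Gamma_c$ is the closure of the set of first iterates, so $\tilde\Gamma_c\subseteq\Gamma_c$. By Lemma 1(ii), the two arcs are equal and have the same order. The proof of (b) ⇒ (d) used only that $\varphi$ is a d.g.f., so it applies to $\tilde\varphi$. ∎

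*Proof of Corollary 1.* Let $\pi$ be the orthogonal projection onto the direction space $L$ of $\mathcal X$. Take $y\in\operatorname{ri}\mathcal X$ such that $c=\nabla\varphi(y)$ has $\pi c\ne0$. Then $y$ lies on $\Gamma_c$ and is not last. By exactness and Lemma 1, $y=P(\nabla\varphi(x_{\rm R})+sc)$ for some $s$. Hence $\pi\nabla\varphi(x_{\rm R})=(1-s)\pi c$. Since $\pi\nabla\varphi:\operatorname{Aff}(\mathcal X)\to L$ is a homeomorphism, these vectors $\pi c$ fill an open subset of $L$. As $\dim L\ge2$, we get $\pi\nabla\varphi(x_{\rm R})=0$. ∎

## 4. Polyhedral and Smooth Feasible Regions

### 4.1 Polyhedral Regions

For a face $\mathcal F$, let $\pi_{\mathcal F}$ be the orthogonal projection onto its direction space $L_{\mathcal F}$. Define $P_{\mathcal F}$ like $P$, with $\operatorname{Aff}(\mathcal F)$ in place of $\mathcal X$. It depends only on $\pi_{\mathcal F}z$, and on $L_{\mathcal F}$ it inverts the homeomorphism $\pi_{\mathcal F}\nabla\varphi$. Put
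$$x_{\mathcal F}=P_{\mathcal F}(0),\qquad \mathcal F^*=\pi_{\mathcal F}\nabla\varphi(\mathcal F)\subseteq L_{\mathcal F}.$$

**Theorem 2.** *Let $\mathcal X$ be a polyhedron. Then $(\mathcal X,\mathcal V)$ is exact if and only if $\mathcal F^*$ is star-shaped about $0$ for every face $\mathcal F$ of dimension at least two, including $\mathcal X$ itself. If $\mathcal V$ is an ellipsoid centered at $0$, this holds if and only if $x_{\mathcal F}\in\mathcal F$ for every such face.*

*Proof. Necessity.* Suppose that $\dim\mathcal F\ge2$ and $\mathcal F^*$ is not star-shaped. This set is the closure of its interior in $L_{\mathcal F}$. So there is an open set of vectors $w\in\operatorname{int}\mathcal F^*$ for which $(0,w)\not\subseteq\mathcal F^*$. For each, let $t_0\in(0,1)$ be the last time before $1$ at which $tw\notin\operatorname{int}\mathcal F^*$, and put $x=P_{\mathcal F}(t_0w)$.

Different rays give different points $x$. We may therefore choose $x$ different from the finitely many points $x_{\mathcal H}$, where $\mathcal H$ ranges over all faces. These points include $x_{\rm R}$. Let $\mathcal F'\subsetneq\mathcal F$ be the face with $x\in\operatorname{ri}\mathcal F'$.

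For $\mathcal H\in\{\mathcal F,\mathcal F'\}$, choose $\nu$ in the relative interior of the normal cone of $\mathcal X$ along $\mathcal H$, and put $c=\nabla\varphi(x)+\nu$. For $t$ near $1$, the vector $tc-\nabla\varphi(P_{\mathcal H}(tc))$ lies in $L_{\mathcal H}^\perp$ and is close to $\nu$, so it lies in that cone. Hence $P(tc)=P_{\mathcal H}(tc)$ whenever the latter point is in $\mathcal H$.

For $\mathcal H=\mathcal F$, this path moves from $x$ into $\operatorname{ri}\mathcal F$. For $\mathcal H=\mathcal F'$, it stays in $\operatorname{ri}\mathcal F'$, and it does move because $x\ne x_{\mathcal F'}$. So coalescence fails.

*Sufficiency.* Let $x\in\operatorname{ri}\mathcal F'$ be inner on $\Gamma_c$, and let $p=\nabla\varphi(x)$. Scale $c$ so that $t=1$ is the last time with $P(tc)=x$.

Suppose that $P(t_ic)\in\operatorname{ri}\mathcal F$ for a sequence $t_i\downarrow1$. Then $P(t_ic)=P_{\mathcal F}(t_ic)$, so $x=P_{\mathcal F}(c)\in\mathcal F$. The interior of a set that is star-shaped about $0$ is preserved by multiplication by numbers in $(0,1]$. So if $\dim\mathcal F\ge2$, then $\pi_{\mathcal F}c\in\operatorname{int}\mathcal F^*$ and $\mathcal F=\mathcal F'$.

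Consequently, if $x$ is not a vertex, the path continues along $P_{\mathcal F'}(tp)$, independently of $c$. If $x$ is a vertex, it can leave only along edges whose direction $e$ satisfies $\langle p,e\rangle=\langle c,e\rangle>0$.

There is at most one such edge. Indeed, the vertices of a polytope at which a linear function is positive induce a connected subgraph. Apply this to the vertex figure at $x$. If there were two such edges, some two-dimensional face $\mathcal F$ would have $\langle p,e\rangle>0$ on both of its edges at $x$. Then $x$ would minimize $\varphi$ on $\mathcal F$. But $x_{\mathcal F}\in\mathcal F$, so $x=x_{\mathcal F}$ and $\langle p,e\rangle=0$, a contradiction. Claim 1 and Theorem 1 now give exactness.

For a centered ellipsoid, take $\varphi=F^2/2$. Then $\mathcal F^*$ is convex, so it is star-shaped about $0$ exactly when it contains $0$. ∎

**Example 1 (Long-Only Portfolios).** Let $\mathcal X$ be the simplex and $F(x)^2=x^\top\Sigma x$. By Theorem 2, the pair is exact if and only if
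$$\Sigma_{SS}^{-1}\mathbf 1\ge0\qquad\text{for every set $S$ of at least three assets.}$$
This holds for diagonal $\Sigma$. It fails for the positive definite matrix
$$\Sigma=\begin{pmatrix}1&2&0&0\\2&12&0&-2\\0&0&1&0\\0&-2&0&1\end{pmatrix}.$$
Here $\Sigma^{-1}\mathbf 1=(\tfrac12,\tfrac14,1,\tfrac32)$, so $x_{\rm R}$ is relatively interior. However, $S=\{1,2,3\}$ gives $(\tfrac54,-\tfrac18,1)$. The remark of Hao and Zhang that proximal paths are monotone on a simplex under ellipsoidal uncertainty therefore needs a hypothesis on the ellipsoid.

### 4.2 Smooth Regions

Call the pair *planar* if, for every $c$, the vector $c$ and the gradients $\nabla F(x)$, $x\in\Gamma_c\setminus\{0\}$, span at most a plane. The worst-case cost at $x$ is $a_0+r\nabla F(x)$. So planarity says that two scenarios span all the worst cases along a path.

**Theorem 3.** *If $0\in\mathcal X$ and the pair is planar, then it is exact. The converse holds if $n\ge2$ and $\mathcal X$ is smooth with nonempty interior.*

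*Proof.* Suppose that $0\in\mathcal X$ and the pair is planar. Let $x_1$ precede $x_2=P(t_2c)$, both inner on $\Gamma_c$. Put
$$u_i=\nabla F(x_i),\qquad x'=\frac{\langle c,x_1\rangle}{\langle c,x_2\rangle}x_2\in\mathcal X,\qquad v=x'-x_1 .$$
Then $v\perp c$ and $\nabla F(x')=u_2$. By (1) and convexity, $0\le\langle u_1,v\rangle\le\langle u_2,v\rangle$.

If $v=0$, then $u_1=u_2$. Otherwise, strict convexity of $\varphi$ gives $\langle u_2,v\rangle>0$, so the kernel of $\langle\cdot,v\rangle$ on the plane is $\mathbb Rc$. In both cases, $u_1\in[0,1]u_2+\mathbb Rc$. Since $g'(F(x_1))\le g'(F(x_2))$, we can write
$$\nabla\varphi(x_1)=\vartheta\nabla\varphi(x_2)+\lambda c,\qquad\vartheta\in[0,1].$$
For $s=(1-\vartheta)t_2-\lambda$,
$$\nabla\varphi(x_1)+sc-\nabla\varphi(x_2)=(1-\vartheta)\bigl(t_2c-\nabla\varphi(x_2)\bigr)\in N(x_2).$$
So every inner point after $x_1$ is a proximal step from $x_1$. By Lemma 1 and closedness, every proximal step from $x_1$ lies on $\Gamma_c$. The two endpoints are handled as in Theorem 1.

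Conversely, suppose the pair is exact. Corollary 1 gives $0\in\mathcal X$. Let $y$ be inner and let $x$ precede it. By Claim 2 and Lemma 1, $y$ is a proximal step from $x$. Applying (1) twice at $y$ gives $\nabla\varphi(x)\in\operatorname{span}(c,N(y))$. This space has dimension at most two. Letting $y$ run along $\Gamma_c$ proves planarity. ∎

## 5. Classification of Analytic Exact Pairs

### 5.1 The Classification

Exactness is invariant under invertible linear changes of the decision variable, with costs transformed by the inverse transpose. When $0\in\operatorname{int}\mathcal X$, let $G$ be the gauge of $\mathcal X$.

**Theorem 4.** *Let $n\ge3$. Suppose that $\mathcal V$ has a real-analytic boundary with positive curvature, and that $\mathcal X$ is compact with a real-analytic boundary and $0\in\operatorname{int}\mathcal X$. Then $(\mathcal X,\mathcal V)$ is exact if and only if, in suitable linear coordinates, there is an isoparametric hypersurface such that*
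$$\text{for every }x\ne0,\quad \nabla F(x)\text{ and }\nabla G(x)\text{ lie in a common normal plane.}$$

*Remark.* Polar pairs are the degenerate case in which the two gradients are always parallel. In odd dimensions other than five, only degrees 1 and 2 exist. There, exactness forces the planes spanned by the two gradients either to contain a fixed line or to meet two fixed complementary subspaces.

For ellipsoidal uncertainty, the theorem becomes a list of feasible regions. The proof is in Appendix B.

**Corollary 2.** *Let $\mathcal V$ be the Euclidean unit ball. Let $\mathcal X$ be compact, of dimension at least three, with a real-analytic relative boundary. The pair is exact if and only if both of the following hold.*

*(i) $x_{\rm R}$ is the point of $\operatorname{Aff}(\mathcal X)$ nearest to $0$.*

*(ii) For some Cartan–Münzner polynomial $\Phi$ on the direction space of $\mathcal X$, whether $x_{\rm R}+z\in\mathcal X$ depends only on $|z|$ and $\Phi(z)$.*

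**Example 2.** For every $\mathcal V$ in Theorem 4 and every $w$, the gauge $G=(F^2+\langle w,\cdot\rangle^2)^{1/2}$ gives an exact pair of degree 1. For every $\Phi$ and all small $\varepsilon\neq0$, the choices $F=|x|$ and $G=|x|(1+\varepsilon\Phi(x/|x|))$ give an exact pair. Hence every isoparametric family occurs, including the inhomogeneous families of Ferus et al. (1981).

### 5.2 Proof of Theorem 4

For sufficiency, suppose $c$ lies in only one normal plane $\Pi$. At $x=P(tc)\neq0$, (1) puts $c$ in the span of $\nabla F(x)$ and $\nabla G(x)$. So their common normal plane is $\Pi$. Thus $c$, $\nabla\varphi(P(tc))$ and $\nabla\varphi(P(t'c))$ are linearly dependent for all $t,t'\ge 0$. By density, this holds for every $c$, and Theorem 3 gives exactness.

For necessity, assume that the pair is exact. Claims 3–5 produce a submanifold whose tangent bundle splits into $\ell$ foliations. The cases $\ell\le2$ then follow directly. For $\ell\ge3$, Claims 6–8 construct the inner product.

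#### 5.2.1 A Family of Parallel Submanifolds

Let $\mathbb S=\{F=1\}$. The map $\nabla F:\mathbb S\to\operatorname{bd}\mathcal V$ is an analytic diffeomorphism, and $H=\nabla^2F$ is positive definite on each tangent space of $\mathbb S$. For a plane $\Pi$, put
$$\gamma_\Pi=\{y\in\mathbb S:\nabla F(y)\in\Pi\}.$$
This is an analytic simple closed curve, along which $\nabla F$ meets each ray of $\Pi$ once.

**Claim 3.** *If $\nabla F(x)$ and $\nabla G(x)$ span a plane $\Pi$, then $\nabla G\in\Pi$ on all of $\gamma_\Pi$.*

*Proof.* Scale $x$ to lie on $\operatorname{bd}\mathcal X$, and put $c=\nabla\varphi(x)+\nabla G(x)$. Then $P(c)=x$. By Theorem 3, $\nabla F(P(tc))\in\Pi$. For $t$ near $1$, the normal $tc-\nabla\varphi(P(tc))$ is a nonzero element of $\Pi$. So $P(tc)\in\operatorname{bd}\mathcal X$ and $\nabla G(P(tc))\in\Pi$.

The point $P(tc)$ moves with $t$, because $c$ is not parallel to $\nabla G(x)$. Its radial projection therefore covers an arc of $\gamma_\Pi$. Analyticity extends the conclusion to the whole curve. ∎

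If $G$ is constant on $\mathbb S$, the gradients are parallel and we are done. Otherwise, let $M$ be a component of a nonempty regular level set of $G|_{\mathbb S}$. It is compact, connected and analytic, of dimension $n-2$. Put
$$\Pi_m=(T_mM)^\perp=\operatorname{span}(\nabla F(m),\nabla G(m)).$$
Every vector lies in some $\Pi_m$, as one sees by maximizing it over $M$. By Claim 3, for every $x\ne0$ both gradients lie in a common $\Pi_m$. **It remains to show that, in suitable coordinates, the $\Pi_m$ are normal planes of one isoparametric hypersurface.**

**Claim 4.** *There is an analytic family of maps $h_t:M\to\mathbb S$, with $t$ on a circle and $h_0(m)=m$, such that:*

- *$t\mapsto h_t(m)$ parametrizes $\gamma_{\Pi_m}$;*
- *$dh_t(T_mM)\subseteq T_mM$;*
- *$G(h_t(m))=f(t)$ for a nonconstant analytic function $f$.*

*Proof.* Consider the circle bundle $\{(m,y):y\in\gamma_{\Pi_m}\}$ over $M$. Call a tangent vector $(\dot m,\dot y)$ horizontal if $\dot y\in T_mM$. The space $T_mM$ is a hyperplane of $T_y\mathbb S$. A nonzero tangent $v$ of $\gamma_{\Pi_m}$ satisfies $Hv\in\Pi_m$ and $\langle Hv,v\rangle>0$, so $v\notin T_mM$. Hence the horizontal vectors form an analytic connection.

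The section $y=m$ is horizontal. By Claim 3, $G(y)$ is constant along horizontal curves. Moreover, $G$ is injective on the fiber near $y=m$, because there $v\perp\nabla F(m)$ and $v\notin T_mM$. So parallel transport around a piecewise analytic loop fixes an arc of the fiber pointwise. Being analytic, it is the identity.

Parallel transport from one fiber therefore trivializes the bundle. Its horizontal sections are the maps $h_t$. ∎

Write $\partial_e$ for the ordinary derivative along a tangent vector $e$ of $M$. For a normal field $\xi$, the second fundamental form is
$$b_\xi(e,e')=\langle\partial_e\xi,e'\rangle=-\langle\xi,\partial_ee'\rangle.$$
Let $\mathcal W$ be the vector space of smooth maps $y:M\to\mathbb R^n$ such that $dy(T_mM)\subseteq T_mM$ for all $m$. It contains the constants and every $h_t$.

**Claim 5.** *There are times $t_j$, $j\in\mathbb Z/2\ell$, in cyclic order, such that $E_j=\ker dh_{t_j}$ has constant positive rank $n_j$ and $h_t$ is an immersion at all other times. Moreover,*
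$$E_{j+\ell}=E_j,\qquad TM=E_1\oplus\dots\oplus E_\ell,$$
*and this splitting is orthogonal for every $b_\xi$. For $y\in\mathcal W$, the map $dy$ preserves each $E_j$ and is self-adjoint for every $b_\xi$. The leaves of $E_j$ are compact, and the following are constant on each leaf:*
$$\xi_j=\nabla F\circ h_{t_j},\qquad W_j=\bigoplus_{i\not\equiv j\ (\mathrm{mod}\ \ell)}E_i .$$

*Proof.* For $\xi=\nabla F\circ h_t$, we have $b_\xi(e,e')=\langle H(h_t)\,dh_t(e),e'\rangle$. So $\ker b_\xi=\ker dh_t$, and $b_\xi$ is positive definite for $t=0$.

At a fixed $m$, the pencil $\{b_\xi:\xi\in\Pi_m\}$ can therefore be diagonalized simultaneously. Each common eigenspace is the kernel of $b_\xi$ for exactly one line of vectors $\xi$. Off that line, $b_\xi$ is definite on this eigenspace. Each line is met twice, so
$$\sum_t\dim\ker dh_t(m)=2(n-2).$$

Suppose $f'(t)\ne0$. Then the normal fields $\nabla F\circ h_t$ and $\nabla G\circ h_t$ span $\Pi_m$. If $dh_t(e)=0$, both have zero derivative along $e$. Then $e$ lies in the kernel of the whole pencil, so $e=0$.

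Thus only the finitely many zeros of $f'$ contribute to the sum. Each term is upper semicontinuous in $m$ and the sum is constant, so each term is constant. This gives the times $t_j$ and the splitting.

For $y\in\mathcal W$ and $A=dy$,
$$\partial_e(Ae')-\partial_{e'}(Ae)=A[e,e'].\tag{3}$$
The normal part of (3) says that $A$ is self-adjoint for every $b_\xi$. So $A$ preserves $E_j=\ker b_{\xi_j}$.

In particular, the image of $dh_{t_j}$ is $W_j$. The leaves of $E_j$ are the components of the fibers of $h_{t_j}$. By the constant rank theorem, they are compact submanifolds along which this image is constant. ∎

**The case $\ell=1$.** The vector $\xi_1$ is constant on $M$. So all the $\Pi_m$ contain a fixed line, which is degree 1.

**The case $\ell=2$.** Take local product coordinates $(u,v)$, with $u$ along $E_1$ and $v$ along $E_2$. By Claim 5, $\xi_2$ depends only on $u$, and $E_2=W_1$ depends only on $v$. So every $\xi_2(u)$ is orthogonal to every $E_2(v)$.

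The spaces $E_2(v)$ span at least $n_2+1$ dimensions, since some $b_\xi$ is definite. By analyticity, $\xi_2(M)$ lies in a subspace of dimension at most $n-n_2-1=n_1+1$. Likewise, $\xi_1(M)$ lies in a subspace of dimension at most $n_2+1$.

The planes $\Pi_m=\operatorname{span}(\xi_1,\xi_2)$ cover $\mathbb R^n$. So these two subspaces have exactly the stated dimensions and are complementary. Coordinates that make them orthogonal give degree 2.

#### 5.2.2 Reflections and Rigidity

From now on, $\ell\ge3$. Let $\Lambda$ be a leaf of $E_j$. Let $\pi_\Lambda$ be the orthogonal projection onto $U=(W_j+\mathbb R\xi_j)^\perp$, which has dimension $n_j+1$.

**Claim 6.**

*(i) The map $\pi_\Lambda$ embeds $\Lambda$ as the boundary of a convex body in $U$ with positive curvature.*

*(ii) Let $\rho_j(m)$ be the point on the $E_j$-leaf of $m$ with the opposite normal. Then $\rho_j$ is an analytic involution with $T_{\rho_j(m)}M=T_mM$. The maps $\rho_j$ generate a finite group.*

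*(iii) For each $j$, any two points of $M$ are joined by a finite chain of leaves of $E_j$ and $E_{j+1}$.*

*Proof.* Orient $\Pi_m$ by the direction in which $\nabla F(h_t(m))$ turns. We first show that

$(\ast)$ the oriented plane $\Pi_m$ and the vector $\xi_j(m)$ determine $m$.

If $m'$ has the same data, then $h_t(m')=h_{\sigma(t)}(m)$ for an orientation-preserving homeomorphism $\sigma$ of the circle. It fixes $t_j$ and satisfies $f\circ\sigma=f$. Cutting the circle at $t_j$ shows that $\sigma$ fixes each point of the finite set $f^{-1}(f(0))$. So $\sigma(0)=0$ and $m'=m$.

(i) Let $\nu(m)\in\Pi_m$ be the unit vector at a positive right angle from $\xi_j$. The map $\pi_\Lambda|_\Lambda$ is an immersion with unit normal $\nu\in U$. Its second fundamental form is $b_\nu|_{E_j}$, which is definite. So $\nu$ is a local diffeomorphism from the compact leaf onto the unit sphere of $U$. It is injective by $(\ast)$. Hadamard's theorem on ovaloids gives (i).

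(ii) By $(\ast)$, $\rho_j(m)$ is the only point of $M$ with the same plane as $m$, the opposite orientation, and the same $\xi_j$. So $\rho_j$ has a closed graph and is continuous.

We have $h_t(\rho_j(m))=h_{\sigma(t)}(m)$, where $\sigma$ reverses orientation, fixes $t_j$ and satisfies $f\circ\sigma=f$. The number $\sigma(t)$ is continuous in $m$ and lies in a finite set, so it does not depend on $m$. Thus
$$h_t\circ\rho_j=h_{\sigma(t)}.$$
Every product of the $\rho_j$ is therefore one of the finitely many analytic maps $h_\tau$ with $f(\tau)=f(0)$.

(iii) The same identity shows that $\sigma$ permutes the times $t_i$, so $\sigma(t_i)=t_{2j-i}$. Hence $\rho_{j+1}$ maps leaves of $E_j$ onto leaves of $E_{j+2}$.

Suppose a set is a union of $E_j$-leaves and also of $E_{j+1}$-leaves. It is invariant under $\rho_{j+1}$, so it is a union of $E_{j+2}$-leaves. By induction, it is a union of $E_i$-leaves for every $i$. Since the $E_i$ span $TM$, the set and its complement are both open. Connectedness of $M$ gives (iii). ∎

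For sections $e$ of $W_j$ and $u$ of $E_j$, the derivative $\partial_eu$ is tangent to $M$, since the splitting is orthogonal for every $b_\xi$. Let $\nabla_eu$ be its $E_j$-component. This defines parallel transport in $E_j$ along curves tangent to $W_j$. Since $\ell\ge3$, both $E_{j+1}$ and $E_{j+2}$ lie in $W_j$. By Claim 6(iii), such curves join any two points of $M$.

**Claim 7.** *There are pairwise independent linear forms $\kappa_1,\dots,\kappa_\ell$ on $\mathcal W$ such that $dy=\kappa_j(y)\,\mathrm{Id}$ on $E_j$. Modulo constants, $\mathcal W$ has dimension two.*

*Proof.* Apply (3) to sections $e$ of $W_j$ and $u$ of $E_j$. Since $W_j$ is constant along the leaves of $E_j$, both $\partial_u e$ and $\partial_u(Ae)$ lie in $W_j$. The $E_j$-component of (3) is therefore
$$\nabla_e(Au)=A\nabla_eu.$$
So $A|_{E_j}$ commutes with parallel transport, and $\det(A|_{E_j})$ is constant on $M$.

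The eigenvalues of $A$ are real. After adding a large multiple of $h_0$ to $y$, we may assume they are positive. On a leaf $\Lambda$, the map $\pi_\Lambda\circ y$ is then an immersion with the same normal $\nu$. Its second fundamental form $b_\nu(\cdot,A\,\cdot)$ is definite, with the same sign as $b_\nu$. So it also parametrizes the boundary of a convex body.

At equal normals, the Gauss curvatures of the two bodies have the constant ratio $\det(A|_{E_j})$. By Minkowski's uniqueness theorem, a convex body with positive curvature is determined up to translation by its Gauss curvature as a function of the outer normal (Schneider 2014, Section 8.1). So the bodies are homothetic, and
$$A|_{E_j}=\det(A|_{E_j})^{1/n_j}\,\mathrm{Id}.$$
This defines $\kappa_j$.

We have $\kappa_j(h_0)=1$, and $\kappa_i(h_{t_j})=0$ exactly when $i\equiv j \pmod \ell$. So the forms are pairwise independent. If $\kappa_1(y)=\kappa_2(y)=0$, then $y$ is constant by Claim 6(iii). ∎

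#### 5.2.3 Construction of the Inner Product

The finite group of Claim 6 acts on $\mathcal W$ by composition and fixes the constants. By averaging, choose an invariant two-dimensional complement $\mathcal W_0$ of the constants, and an invariant inner product $(\cdot,\cdot)$ on it. Let $y_0\in\mathcal W_0$ differ from $h_0$ by a constant. Define $\alpha_j\in\mathcal W_0$ by $(\alpha_j,\cdot)=\kappa_j$.

The involution $\rho_j$ fixes $\ker\kappa_j$ pointwise, since those maps are constant on the leaves of $E_j$. It does not fix $y_0$. So it acts on $\mathcal W_0$ as the orthogonal reflection along $\alpha_j$. Applying this to $y_0$ gives
$$m-\rho_j(m)=\frac{2\,\alpha_j(m)}{(\alpha_j,\alpha_j)} .$$

Now take $\nu$ to be the outer normal in Claim 6(i). The left side is a chord between opposite points of a leaf, and $\langle\xi_j,\cdot\rangle$ is constant on that leaf. So
$$\langle\xi_j(m),\alpha_j(m)\rangle=0,\qquad\langle\nu(m),\alpha_j(m)\rangle>0.$$
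Since $\xi_1$ and $\xi_2$ are independent, $\alpha_1(m)$ and $\alpha_2(m)$ are independent modulo $T_mM$. Hence evaluation at $m$ identifies $\mathcal W_0$ with a plane $\mathcal W_0(m)$, and
$$\mathbb R^n=E_1\oplus\dots\oplus E_\ell\oplus\mathcal W_0(m).\tag{4}$$

For sections $e,e'$ of $E_j$, the vector $\partial_ee'$ is orthogonal to $\xi_j$. So its $\mathcal W_0(m)$-component is $-q_j(e,e')\alpha_j(m)$, where $q_j=b_\nu/\langle\nu,\alpha_j\rangle$ is positive definite on $E_j$.

Let $Q_m$ be the inner product on $\mathbb R^n$ that makes (4) orthogonal, equals $q_j$ on $E_j$, and equals $(\cdot,\cdot)$ on $\mathcal W_0(m)$. By Claim 7, for all tangent fields $e,e'$ and all $y\in\mathcal W_0$,
$$Q(\partial_ee',y)=-Q(e',\partial_ey).\tag{5}$$

**Claim 8.** *$Q_m$ does not depend on $m$.*

*Proof.* View $Q$ as a symmetric matrix and put $C_e=\partial_eQ$. For $y,y'\in\mathcal W_0$, differentiate the identities $Q(e',y)=0$ and $Q(y',y)=(y',y)$. Together with (5), this gives $C_ey=0$.

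Equality of mixed derivatives gives
$$\partial_eC_{e'}-\partial_{e'}C_e=C_{[e,e']}.\tag{6}$$
Multiply (6) by $y$ and use $(\partial_eC_{e'})y=-C_{e'}\partial_ey$. We obtain $C_{e'}\,dy(e)=C_e\,dy(e')$.

Let $e\in E_i$ and $e'\in E_j$, where $E_i\ne E_j$. Choose $y$ with $\kappa_i(y)=0\ne\kappa_j(y)$. Then $C_ee'=0$. Thus
$$C_e\text{ annihilates }W_i\oplus\mathcal W_0(m)\qquad\text{for all }e\in E_i.\tag{7}$$

Fix $j$. For a tangent vector $e'$, let $\beta(e')$ be the restriction of the form $C_{e'}$ to $E_j\times E_j$. By (7), $W_j\subseteq\ker\beta$, and it suffices to show that $\beta=0$.

Let $e$ be a section of $W_j$, and let $u,v$ be sections of $E_j$. By (7), $C_eu=C_ev=0$. The product rule then gives $(\partial_{e'}C_e)(u,v)=0$ for every tangent field $e'$. Evaluating (6) at $(u,v)$ and using (7) again yields
$$\partial_e\bigl[\beta(e')(u,v)\bigr]=\beta([e,e'])(u,v)+\beta(e')(\nabla_eu,v)+\beta(e')(u,\nabla_ev).$$
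So $\beta(e')(u,v)$ is constant when $e'$ is carried by the flow of $e$ and $u,v$ are carried by parallel transport. Hence the flows of sections of $W_j$ preserve $\ker\beta$.

By the orbit theorem (Sussmann 1973), an orbit of a family of vector fields is an immersed submanifold. Its tangent spaces are spanned by the images of those fields under compositions of their flows. For the sections of $W_j$, the orbit is all of $M$, and all these images lie in $\ker\beta$. So $\beta=0$. ∎

Choose linear coordinates in which $Q$ is the standard inner product. The translate $y_0(M)$ of $M$ lies on a sphere, since $Q(y_0,y_0)$ is constant. Let $y_1\in\mathcal W_0$ be a unit element orthogonal to $y_0$. It is a unit normal field of $y_0(M)$ in that sphere, and its derivative has the constant eigenvalues $\kappa_j(y_1)$.

After scaling, $y_0(M)$ is therefore isoparametric. Its normal planes are the annihilators of the spaces $T_mM$, which are the planes $\Pi_m$. This proves Theorem 4. ∎

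## 6. Conclusion

One proximal run recovers the robust path for every cost exactly when robust paths coalesce. For polyhedra and for analytic bodies, this condition has an explicit geometric description. Three questions remain open.

- *Conic regions.* Theorem 1 applies to spectrahedra and to other regions that are neither smooth nor polyhedral. We have no explicit list of the exact ones.
- *Restricted costs.* Definition 1 quantifies over all costs. A pair that is not exact may still be traced exactly for a structured family of costs.
- *Stability.* We do not know whether a pair whose tracing error is uniformly small must be close to an exact pair.

## Appendix A. Proof of Lemma 1

Let $y(s)=P(z+sc)$. Suppose that $s<s'$ and that $y=y(s)$ differs from $y'=y(s')$. By (1),
$$(s'-s)\langle c,y'-y\rangle\ge\langle\nabla\varphi(y')-\nabla\varphi(y),y'-y\rangle>0.$$
The function $\chi=\varphi-\langle z,\cdot\rangle$ is strictly convex with compact sublevel sets. For $u\in\mathcal X$,
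$$s\langle c,u-y(s)\rangle\le\chi(u)-\chi(y(s)),\tag{8}$$
with strict inequality if $u\ne y(s)$. Letting $s\to\infty$ shows that the values approach the supremum. This proves (i).

If the supremum is not attained, $y(s)$ has no cluster point, so $\varphi(y(s))\to\infty$. If it is attained, let $u$ minimize $\chi$ among the maximizers. For $s\ge0$, (8) gives $\chi(y(s))\le\chi(u)$, so $y(s)\to u$.

Now take $z=0$ and $s\ge0$. By (8), $y(s)$ is the unique minimizer of $\varphi$ among feasible points of at least its value. In particular, $\varphi$ increases strictly with the value. Together with continuity and the two cases above, this proves (ii) and (iii). ∎

## Appendix B. Proof of Corollary 2

Take $\varphi=|x|^2/2$, so that $P$ is the Euclidean projection. Condition (i) is necessary by Corollary 1. Under (i), translation by $-x_{\rm R}$ carries both paths to the corresponding paths of $\mathcal X-x_{\rm R}$ in its span. We may therefore assume that $\mathcal X$ is full-dimensional and contains $0$.

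Call a joint level set of $|\cdot|$ and $\Phi$ a *shell*, and extend $\theta$ to be constant on rays. By Lemma 2(ii), the squared distance from $z$ to the shell of $z'$ is
$$|z|^2+|z'|^2-2|z||z'|\cos\bigl(\theta(z)-\theta(z')\bigr),\tag{9}$$
and it is attained in every normal plane containing $z$.

Suppose $\mathcal X$ is a union of shells. Then $P(z)$ is the unique point of its shell nearest to $z$. So $P$ maps each normal plane into itself, and Theorem 3 gives exactness.

Conversely, suppose the pair is exact. The body $\mathcal Y=\mathcal X+\mathcal V$ has an analytic boundary and contains $0$ in its interior. The projection of $z$ onto $\mathcal Y$ lies on the segment $[P(z),z]$. So planarity passes from $\mathcal X$ to $\mathcal Y$, and $(\mathcal Y,\mathcal V)$ is exact by Theorem 3.

If $\mathcal Y$ is a ball centered at $0$, so is $\mathcal X$. Otherwise, apply Claims 4 and 5 to $\mathcal Y$. The horizontal sections are
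$$h_t(m)=m\cos t+\nu(m)\sin t,$$
where $\nu$ is a unit normal of $M$ in the sphere. The differential $dh_t$ is singular exactly when $\cot t$ is a principal curvature. By Claim 5, these times do not depend on $m$, so $M$ is isoparametric for the given inner product.

The gauge of $\mathcal Y$ is constant on each $h_t(M)$. By Lemma 2(i), $\mathcal Y$ is a union of shells. By (9), so is $\mathcal X=\{z:\operatorname{dist}(z,\mathbb R^n\setminus\mathcal Y)\ge1\}$. ∎
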